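# Distance to the pole and the complexity of full-NT step interior point methods with power search directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search directions generated by $\psi(t)=t^p$, $p\ge2$, in the scheme of Darvay and Takács have a pole at $\lambda_{\min}(V)=2^{-1/p}$. Guerra (*RAIRO-Oper. Res.* **56** (2022) 3955–3971) proved that full Nesterov–Todd (NT) steps along them, started at $X^0=Z^0=I$, solve semidefinite optimization (SDO) problems in $O(p^4\sqrt n\,L)$ iterations, where $L=\log(n/\epsilon)$. We ask how far this can be improved when the barrier parameters are chosen freely in $(0,1]$, subject only to the margin $2\lambda_{\min}(V)^p-1\ge1/(R+1)$. For large $n$ and $2\log n\le L\le n^{1/5}$, we construct a linear optimization (LO) problem on which every such choice needs $\Omega((p+\sqrt{np/R})L)$ full steps, for all $1\le R\le p$. An adaptive choice attains this bound for $R\le p^{1/3}$ on LO problems and on SDO problems with diagonal blocks of bounded order. By deliberately approaching the pole, it needs only $O((p+p^{1/3}\sqrt n)L)$ steps on these problems and $O((p+p^{3/8}\sqrt n)L)$ steps on arbitrary SDO problems.

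**Mathematics Subject Classification.** 90C51, 90C22, 90C05, 90C60.

**Keywords.** Semidefinite optimization, full Nesterov–Todd step, algebraic equivalent transformation, adaptive barrier update, lower bound.

## 1. Introduction

Full-step interior point methods (IPMs) need no line search, so a run is determined by the search direction and the sequence of barrier parameters. Darvay [2] obtained new directions for LO from an algebraic equivalent transformation (AET) of the centering equation. Darvay and Takács [3] later used the equation $\psi(xz/\mu)=\psi(\sqrt{xz/\mu})$ with $\psi(t)=t^2$, and Kheirfam and Nasrollahi [7] treated $\psi(t)=t^p$ for $p\ge2$. Guerra [6] carried this class over to SDO and obtained the bound $O(p^4\sqrt n\,L)$. We know of no published improvement of its dependence on $p$. For a related framework in which the prefactor of the upper bound depends on the AET, see [14].

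Lower bounds have mostly concerned the classical direction. Todd [11] and Todd and Ye [13] proved bounds of order $n^{1/3}$ for long-step methods. Deza *et al.* [4] bent the central path by repeating constraints, and Allamigeon *et al.* [1] showed that log-barrier methods are not strongly polynomial. These results do not measure the effect of an AET.

In this paper we show that the dependence on $p$ is governed by how closely the method may approach the pole of its direction. An *$R$-run* is a sequence of strictly feasible full NT steps from $X^0=Z^0=I$, with barrier parameters in $(0,1]$, such that $2\lambda_{\min}(V)^p-1\ge1/(R+1)$ at every step. The parameters need not be monotone and may depend on the whole problem. No neighborhood of the central path is prescribed. We prove the following.

- For large $n$ and $2\log n\le L\le n^{1/5}$, one LO problem forces every $R$-run to take $\Omega((p+\sqrt{np/R})L)$ steps, for all $p\ge2$ and $1\le R\le p$ (Theorem 6.5).
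- This order is attained for $R\le p^{1/3}$ when the data have diagonal blocks of bounded order, and for $R=1$ on arbitrary data (Corollary 6.6).
- With a suitable $R$, the factor $p^4\sqrt n$ of [6] becomes $p+p^{1/3}\sqrt n$ for LO and $p+p^{3/8}\sqrt n$ for SDO (Theorem 5.5).

Hence, when $p\to\infty$ and $p=o(n)$, approaching the pole is faster in the worst case than every rule that keeps a constant margin. An eigenvalue placed near the pole is thrown far above the others by the next step, and this surplus pays for several long steps.

Our algorithm has the predictor–corrector form of Mizuno *et al.* [9] and chooses its update in the spirit of Gonzaga's largest-step method [5]. Raising the weights of the constraints that obstruct a long step is an idea from Mądry's maximum flow algorithm [8]. Here the direction itself does the raising. Our example uses tangents to a conic, as in [10, 11], and a repeated constraint, as in [4].

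Sections 2 and 3 recall the setting and describe one full step. Sections 4 and 5 present and analyze the algorithm. Section 6 contains the lower bound, Section 7 a comparison with the experiments of [6], and Section 8 the remaining questions.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral (or Euclidean), Frobenius and trace norms. The eigenvalues $\lambda_i(A)$ of $A\in\mathbb S^n$ are in decreasing order, and $A=[A]_+-[A]_-$ is the splitting into positive and negative parts. All implied constants are absolute unless stated otherwise.

## 2. The central path

We consider the pair

$$(\mathcal P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(\mathcal D)\quad \max\Big\{b^\top y:\ \sum_i y_iA_i+Z=C,\ Z\succeq0\Big\},$$

with linearly independent $A_i\in\mathbb S^n$. When both problems are strictly feasible, each $\mu>0$ determines a unique strictly feasible pair with $XZ=\mu I$. These pairs form the central path. As in [6, Theorem 5.9], we assume that $X^0=Z^0=I$ is feasible, and we stop when $X\bullet Z\le\epsilon$.

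The problem has *block order* $\omega$ if $C$ and the $A_i$ share a block diagonal pattern with blocks of order at most $\omega$. Thus $\omega=1$ is LO, and $\omega=n$ is no restriction.

A *frame* for a strictly feasible pair is a nonsingular $G$ with $G^{-1}XG^{-\top}=G^\top ZG$. Equivalently, $GG^\top$ is the NT scaling matrix [12]. For $\mu>0$ put

$$V=\frac{G^\top ZG}{\sqrt\mu},\qquad D_X=\frac{G^{-1}\Delta XG^{-\top}}{\sqrt\mu},\qquad D_Z=\frac{G^\top\Delta ZG}{\sqrt\mu}.$$

Then $V^2$ is similar to $XZ/\mu$. Let $\Pi_G$ be the orthogonal projection of $\mathbb S^n$ onto the span of the matrices $G^\top A_iG$. The reflection $\mathcal R_G=\mathrm{id}-2\Pi_G$ preserves the Frobenius norm.

## 3. The class of search directions and its pole

For $v>2^{-1/p}$ define

$$g(v)=\frac1{2v^p-1}-1,\qquad \varphi(v)=\frac{v\,g(v)}p,\qquad f(v)=v+\frac{\varphi(v)}2 .$$

The direction of [6] is given by

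$$P_V=\frac2p(V-V^{p+1})(2V^p-I)^{-1}=\varphi(V),\qquad D_Z=\Pi_GP_V,\qquad D_X=P_V-D_Z. \tag{1}$$

Two frames differ by an orthogonal factor, so $(\Delta X,\Delta Z)$ does not depend on the frame. The margin condition of an $R$-run says that $g(V)\preceq RI$.

The analysis in [6] maintains $\|P_V\|_F\le1/(p^2-p+1)$. This gives $g(v)\le\sqrt2\,p/(p^2-p+1)<1$ for every eigenvalue $v$ of $V$, so it concerns $1$-runs.

We first collect the scalar estimates.

**Lemma 3.1.** *Write $v=1+u/p$.*

1. *The function $g$ is decreasing, $g>-1$, and $v^2(1+g(v)/p)\ge1$.*
2. *We have $f\ge f(1)=1$, and $f$ is increasing on $[1,\infty)$.*
3. *If $u>-1/2$, then $g(v)\le-2u/(1+2u)$. In particular $g(v)\le4|u|\le1$ for $-1/4\le u\le0$.*
4. *If $v,v'\in[1-\frac1{4p},3]$, then $|\varphi(v)-\varphi(v')|\le6\min\{|v-v'|,1/p\}$ and $|f(v)-f(v')|\le2|v-v'|$.*

*Proof.* Let $q=2v^p-1$. We have $g(v)-2(v^{-p}-1)=2(1-v^p)^2/(v^pq)\ge0$. Concavity of $x^{2/p}$ gives $v^{-2}-1\le\frac2p(v^{-p}-1)$, and (1) follows. Next,

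$$\varphi'(v)=-\frac1p-\frac{p-1}{pq}-\frac1{q^2}$$

is increasing and equals $-2$ at $v=1$, which proves (2). Bernoulli's inequality gives $q\ge1+2u$, hence (3). On the interval in (4) we have $q\ge1/2$, so $-6\le\varphi'\le0$ and $|\varphi|\le3/p$. □

The following bound holds on every problem.

**Lemma 3.2.** *A step of length $\alpha\in(0,1]$ along (1) multiplies $X\bullet Z$ by at least $1-\alpha/p$. After a full step, $X_+\bullet Z_+\ge n\mu$. In particular, every run needs at least $(p-1)L$ steps.*

*Proof.* Since $D_X\bullet D_Z=0$, the new gap is $\mu\operatorname{Tr}\big(V^2(I+\alpha g(V)/p)\big)$. Apply Lemma 3.1(1) and $-\log(1-1/p)\le1/(p-1)$. □

We shall need to follow eigenvectors from one iteration to the next. The next lemma chooses the new frame for this purpose.

**Lemma 3.3.** *Let $M=f(V)$ and $Q=D_X-D_Z=\mathcal R_GP_V$. Suppose that $\|M\|\le3$ and $\|Q\|_F\le1$. Then the full step is strictly feasible. The new pair has a frame $G_+$ whose matrix $V_+$, formed with the same $\mu$, satisfies:*

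1. *$\lambda_i(V_+)\le\lambda_i(M)$ for all $i$;*
2. *$\|M-V_+\|_1=O(\|Q\|_F^2)$;*
3. *$e^\top(M-V_+)e\le O\big(\|Qe\|^2+\|V_+-I\|^2\|Q\|_F^2\big)$ for every unit eigenvector $e$ of $V_+$;*
4. *$\|\mathcal R_{G_+}-\mathcal R_G\|=O(\|Q\|_F)$, as operators on $(\mathbb S^n,\|\cdot\|_F)$.*

*If $G$ has the block pattern of the data, then so has $G_+$.*

*Proof.* The scaled new iterates are $\hat X=M+Q/2$ and $\hat Z=M-Q/2$. Since $M\succeq I$, both are $\succeq I/2$. Let $H\succ0$ solve $H^2\hat ZH^2=\hat X$, and put $G_+=GH$. This is a frame, it keeps the block pattern, and

$$\hat X=HV_+H,\qquad \hat Z=H^{-1}V_+H^{-1}.$$

As $V_+^2$ is similar to $\hat X\hat Z$, we have $V_+\succeq I/2$. The matrices $T=(H+H^{-1})/2$ and $S=(H-H^{-1})/2$ commute, $T^2=I+S^2$, and

$$M=TV_+T+SV_+S,\qquad Q=2(TV_+S+SV_+T). \tag{2}$$

The matrix $TV_+T$ has the eigenvalues of $V_+^{1/2}T^2V_+^{1/2}\succeq V_+$. This proves assertion 1 and $\|V_+\|\le3$. Moreover,

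$$2\|S\|_F^2\le4\operatorname{Tr}(V_+S^2)=\operatorname{Tr}(QST^{-1})\le\|Q\|_F\|S\|_F,$$

so $\|S\|_F\le\|Q\|_F/2$. Put $Y=T-I$, so that $0\preceq Y\preceq S^2/2$. Assertion 2 follows from

$$M-V_+=YV_++V_+Y+YV_+Y+SV_+S.$$

For a unit eigenvector $e$ of $V_+$, the same identity gives

$$e^\top(M-V_+)e\le3e^\top(2Y+Y^2+S^2)e=6\|Se\|^2.$$

By (2), $\|Q-4TS\|=O(\|V_+-I\|\,\|Q\|_F)$. Since $\|Se\|\le\|TSe\|$, assertion 3 follows.

Finally, $A\mapsto HAH$ maps the range of $\Pi_G$ onto that of $\Pi_{G_+}$. This map and its inverse differ from the identity by $O(\|Q\|_F)$. Hence $(\mathrm{id}-\Pi_G)\Pi_{G_+}$ and $\Pi_G(\mathrm{id}-\Pi_{G_+})$ have norm $O(\|Q\|_F)$. Their difference is $\Pi_{G_+}-\Pi_G$. □

## 4. The algorithm

We measure closeness to the pole by

$$\chi(X,Z;\mu)=\operatorname{Tr}[g(V)]_+,$$

with $\chi=\infty$ if $\lambda_{\min}(V)\le2^{-1/p}$. This is a continuous function with values in $[0,\infty]$.

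Let $\gamma>0$ be a sufficiently small absolute constant, and let $1\le R\le\sqrt p$. For a problem of block order $\omega$, set

$$\Lambda=\max\Big\{\sqrt R,\ \frac{\min\{R,p^{1/3}\}}\omega\Big\},\qquad \rho=\gamma^2R,\qquad \theta=\min\Big\{\frac1p,\sqrt{\frac{\gamma^3\Lambda}{np}}\Big\}. \tag{3}$$

The algorithm keeps a reference value $\nu$. For $\vartheta\in[0,\theta]$ put $\kappa=1+\vartheta$. Let $(X(\vartheta),Z(\vartheta))$ be the result of the full step with $\mu=\nu/\kappa^2$, and put

$$\nu(\vartheta)=\nu f(\kappa)^2/\kappa^2\le\nu,\qquad \chi(\vartheta)=\chi\big(X(\vartheta),Z(\vartheta);\nu(\vartheta)\big).$$

> **Input:** an accuracy $\epsilon>0$ and the parameters (3).
>
> Set $X:=I$, $Z:=I$, $\nu:=1$.
>
> **While** $X\bullet Z>\epsilon$, perform one round:
>
> 1. If $\chi(\theta)\le\rho$, set $\vartheta:=\theta$ (a *long* round). Otherwise find $\vartheta\in(0,\theta)$ with $\rho/2\le\chi(\vartheta)\le\rho$ by bisection (a *short* round).
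> 2. *Predictor:* set $(X,Z,\nu):=(X(\vartheta),Z(\vartheta),\nu(\vartheta))$.
> 3. *Corrector:* take the full step (1) with $\mu=\nu$.

**Figure 1.** The adaptive algorithm.

Both steps of a round are full steps along the direction of [6]. Frames do not depend on $\mu$, so all trial values of $\vartheta$ share one coefficient matrix. We count the steps taken, not the trials.

## 5. Analysis of the algorithm

In this section the implied constants do not depend on $\gamma$. Put $d=np\theta^2$ and $\beta=\gamma\min\{1,\rho\}$. From (3),

$$d\le\gamma^3\Lambda\le\gamma\rho,\qquad \rho\le\sqrt p,\qquad \rho^2/p\le\gamma\beta. \tag{4}$$

We start with $G=I$ and update frames by Lemma 3.3. At the beginning of a round, let $V$ be formed with $\mu=\nu$, and put

$$U=p(V-I),\qquad B=\mathcal R_G(I)/\sqrt n.$$

Thus $\|B\|_F=1$. We write $\tilde V$ and $\tilde U=p(\tilde V-I)$ for the matrices after the predictor, formed with $\mu=\nu(\vartheta)$. We shall maintain

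$$\operatorname{Tr}[U]_-\le\beta,\qquad \lambda_{\max}(U)\le\rho,\qquad \operatorname{Tr}[U]_+\le\rho(1+2\rho). \tag{5}$$

Initially $U=0$. For $0\le u\le\rho$ we have $\min\{u^2,1\}\le u\min\{\rho,1\}$. Therefore (5) implies

$$\sum_i\min\{\lambda_i(U)^2,1\}=O(\rho^2). \tag{6}$$

The first lemma describes the predictor.

**Lemma 5.1.** *Assume (5) and let $0\le\vartheta\le\theta$. Then $g(\kappa V)\preceq I$, the predictor is strictly feasible, and its matrix $Q$ satisfies*

$$Q=\varphi(\kappa)\sqrt n\,B+Q',\qquad |\varphi(\kappa)|\le6\vartheta,\qquad \|Q'\|_F=O(\rho/p). \tag{7}$$

*Moreover, $\tilde U=\Phi-E$, where $\Phi=p\big(f(\kappa V)/f(\kappa)-I\big)$ and*

$$\Phi\succeq U-I,\qquad \operatorname{Tr}[\Phi]_-\le\beta,\qquad \|E\|_1=O(np\vartheta^2+\rho^2/p), \tag{8}$$

$$\lambda_{\max}(\tilde U)\le\rho,\qquad \operatorname{Tr}[\tilde U]_+\le\operatorname{Tr}[U]_++\rho/2. \tag{9}$$

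*Proof.* The predictor uses the scaled matrix $\kappa V$, whose spectrum lies in $[1-\frac1{4p},3]$. Hence $g(\kappa V)\preceq I$ and $\|f(\kappa V)\|\le3$. Lemma 3.1(4) and (6) give $\|\varphi(\kappa V)-\varphi(\kappa)I\|_F=O(\rho/p)$, and applying $\mathcal R_G$ yields (7). By (4), $\|Q\|_F^2=O(\gamma\rho/p)=O(\gamma)$.

So Lemma 3.3 applies, with $M=f(\kappa V)$ and $V_+=f(\kappa)\tilde V$. It gives the bound on $E=p(M-V_+)/f(\kappa)$, and also $\lambda_i(\tilde U)\le\lambda_i(\Phi)$.

Let $u$ be an eigenvalue of $U$, let $v=1+u/p\le2$, and let $\phi$ be the corresponding eigenvalue of $\Phi$. Then

$$1+\frac\phi p=\frac{f(\kappa v)}{f(\kappa)}=v\,\frac{2p+g(\kappa v)}{2p+g(\kappa)}.$$

By Lemma 3.1, $\max\{0,u-1\}\le\phi\le u$ if $u\ge0$, and $u\le\phi\le3|u|$ if $u<0$. Since $3\beta\le\rho/2$, the remaining claims follow. □

We next show that the algorithm is well defined and record the effect of one round. Put $\Gamma=[g(\tilde V)]_+$, so that $\operatorname{Tr}\Gamma=\chi(\vartheta)$.

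**Lemma 5.2.** *Assume (5). Then the round can be carried out, and both of its steps are strictly feasible and satisfy the margin condition. The matrices $U^{\rm new}$ and $B^{\rm new}$ of the next round satisfy (5) and*

$$U^{\rm new}\succeq U-2I+\tfrac13\Gamma-F,\qquad \|F\|_1=O(d+\rho^2/p), \tag{10}$$

$$\|B^{\rm new}-B\|_F=O\big(\sqrt{d/p}+\rho/p\big), \tag{11}$$

*for some symmetric $F$.*

*Proof.* For $\vartheta=0$, (4) and (8) give $\operatorname{Tr}[\tilde U]_-\le2\beta\le1/4$. By Lemma 3.1(3), $\chi(0)\le8\beta<\rho/2$. The bisection therefore terminates, by continuity of $\chi$.

For the chosen $\vartheta$ we have $g(\tilde V)\preceq\rho I\preceq RI$. The eigenvalues of $\tilde V$ below $1$ contribute at most $\rho^2/p^2$ to $\|\varphi(\tilde V)\|_F^2$. The others contribute $O(\rho^2/p^2)$, by (9) and the argument for (6). So the corrector has $\|Q\|_F=O(\rho/p)$.

For an eigenvalue $\tilde v=1+\tilde u/p$ of $\tilde V$, Lemma 3.1 gives

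$$0\le p(f(\tilde v)-1)=\tilde u+\tfrac12\tilde vg(\tilde v)\le\begin{cases}\big(1-\frac1{1+2\rho}\big)\tilde u,&\tilde u\ge0,\\[2pt] \frac12g(\tilde v),&\tilde u<0.\end{cases}$$

Thus Lemma 3.3 applies, and $U^{\rm new}=p(f(\tilde V)-I)-E'$ with $\|E'\|_1=O(\rho^2/p)\le\beta$. This gives the first condition in (5). Lemma 3.3(1) gives the second, and also

$$\operatorname{Tr}[U^{\rm new}]_+\le\Big(1-\frac1{1+2\rho}\Big)\Big(\rho(1+2\rho)+\frac\rho2\Big)+\frac\rho2\le\rho(1+2\rho).$$

The spectrum of $\tilde V$ lies in $[2/3,2]$, so $\frac12\tilde Vg(\tilde V)\succeq\frac13\Gamma-I$. Together with (8), this proves (10) for $F=E+E'$. Applying Lemma 3.3(4) to both steps proves (11). □

In a short round, the gain $\Gamma$ goes largely to directions in which $B$ is large.

**Lemma 5.3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. In a short round, let $e_i$ be an orthonormal eigenbasis of $\tilde V$, with eigenvalues $\tilde v_i$. Then*

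$$\sum_{i:\ d\|Be_i\|^2\ge c_0}[g(\tilde v_i)]_+\ge\rho/4.$$

*Proof.* By (4) and (8), $\operatorname{Tr}[\tilde U]_-=O(\gamma\rho)$. By Lemma 3.1(3), the indices with $\tilde u_i\ge-1/4$ contribute at most $4\operatorname{Tr}[\tilde U]_-\le\rho/4$ to $\operatorname{Tr}\Gamma$, while $\operatorname{Tr}\Gamma\ge\rho/2$.

Now let $\tilde u_i<-1/4$. Then $e_i^\top Ee_i\ge1/4-\beta\ge1/5$. The spectrum of $\tilde V$ lies in $(2^{-1/p},1+\rho/p]$ and $1\le f(\kappa)\le1+1/p$. Hence $\|f(\kappa)\tilde V-I\|=O(p^{-1/2})$. Lemma 3.3(3) and (7), applied to the predictor, yield

$$\tfrac15\le O\big(p\|Qe_i\|^2+\|Q\|_F^2\big)=O\big(d\|Be_i\|^2+\gamma\big).$$

For small $\gamma$, this bounds $d\|Be_i\|^2$ below by an absolute constant. □

Since $B$ changes slowly, these gains cannot occur too often.

**Lemma 5.4.** *At most $(k+\sqrt p)/2$ of the first $k$ rounds are short.*

*Proof.* We attach to each round a matrix $W\succeq0$, and we fix a number $\tau$, as follows.

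- If $\Lambda=\sqrt R$, let $W=dB^2$ and $\tau=d$.
- Otherwise, let $B_j$ be the diagonal blocks of $B$. Let $W$ have the blocks $\min\{1,d\|B_j\|_F^2\}\,I$, and let $\tau=\omega d$.

In both cases, the Cauchy–Schwarz inequality gives

$$\operatorname{Tr}W\le\tau,\qquad \|W^{\rm new}-W\|_1\le2\tau\|B^{\rm new}-B\|_F.$$

By (3) and $R\le\sqrt p$, we have $d\le\tau\le\gamma^3\min\{R,p^{1/3}\}$. Also $d\|W\|\le d^2\le\gamma^6R$ in the first case, and $d\|W\|\le d$ in the second. Therefore

$$\tau\le\gamma\rho,\qquad \tau\sqrt{d/p}\le\gamma,\qquad d\|W\|\le\gamma\rho. \tag{12}$$

In Lemma 5.3, choose each $e_i$ supported on one block. Then $e_i^\top We_i\ge\min\{1,d\|Be_i\|^2\}$. So $W\bullet\Gamma\ge c_0\rho/4$ in a short round, while $W\bullet\Gamma\ge0$ in every round.

Consider the potential $\Psi=W\bullet U$. By (5), $\|U^{\rm new}\|\le\rho$. Using (10)–(12) and $\rho^2/p\le1$, we obtain

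$$\begin{aligned}\Psi^{\rm new}-\Psi&\ge\tfrac13W\bullet\Gamma-2\operatorname{Tr}W-\|W\|\,\|F\|_1-\rho\|W^{\rm new}-W\|_1\\&\ge\tfrac13W\bullet\Gamma-O(\gamma\rho).\end{aligned}$$

Initially $\Psi=0$, and always $\Psi\le\rho\tau\le\gamma\rho^2$. Summing over $k$ rounds shows that $O(\gamma(k+\rho))$ of them are short. This is at most $(k+\sqrt p)/2$ for small $\gamma$. □

**Theorem 5.5.** *Let $n\ge2$, $p\ge2$, $0<\epsilon\le1$ and $1\le R\le\sqrt p$. On a problem of block order $\omega$, the algorithm produces an $R$-run that reaches $X\bullet Z\le\epsilon$ in*

$$O\Big(\big(p+\sqrt{np/\Lambda}\big)\log\frac n\epsilon\Big)$$

*full NT steps, with $\Lambda$ given by (3). In particular, $R=p^{1/3}$ gives $O((p+p^{1/3}\sqrt n)L)$ for LO, and $R=\sqrt p$ gives $O((p+p^{3/8}\sqrt n)L)$ for arbitrary SDO.*

*Proof.* The value $\nu$ never increases, so all barrier parameters lie in $(0,1]$. By Lemma 5.2, the steps form an $R$-run. Since $p\theta\le1$, Lemma 3.1(3) shows that a long round multiplies $\nu$ by

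$$\big(1+g(1+\theta)/(2p)\big)^2\le e^{-2\theta/3}.$$

By (5), $X\bullet Z\le4n\nu$ at the beginning of each round. Hence $O(L/\theta)$ long rounds suffice, and Lemma 5.4 bounds the total number of rounds by $O(L/\theta+\sqrt p)$. □

## 6. A lower bound for all barrier updates

Throughout this section, $n$ exceeds a sufficiently large absolute constant, and

$$2\log n\le L\le n^{1/5},\qquad p\ge2,\qquad 1\le R\le p. \tag{13}$$

Put $h=100/\sqrt n$, $s=e^{-L/8}$ and $J=1+\lceil L/(8h)\rceil=O(\sqrt n\,L)$. Define

$$t_i=3\sqrt n\,e^{-h(i-1)}\quad(1\le i\le J),\qquad t_{J+1}=s,\qquad t_{J+2}=0.$$

Then $2\sqrt n\,s\le t_J\le3\sqrt n\,s$. For $i\le J$, let $\sigma_i=1$ if $i$ is odd and $\sigma_i=2$ if $i$ is even. Let $\sigma_{J+1}=1$ and $\sigma_{J+2}=-1$.

The dual problem has three variables $\eta,t,\zeta$. It maximizes $-\eta$ subject to the $n$ inequalities

$$\begin{aligned}z_i&=\eta-2t_it+t_i^2-\sigma_i\zeta\ge0\qquad(1\le i\le J+2),\\ z_*&=\zeta\ge0,\\ z_0&=t\ge0\qquad(\text{repeated }N=n-J-3\text{ times}).\end{aligned} \tag{14}$$

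This problem and its primal are strictly feasible. We start at the central point with $\mu=1$. A diagonal scaling turns this point into $X^0=Z^0=I$ without affecting the runs, so we keep the variables of (14).

By symmetry, the $N$ repeated coordinates remain equal along every run. The primal constraints then read

$$\sum_ix_i=1,\qquad Nx_0=2\bar t,\qquad x_*=\sum_i\sigma_ix_i,\qquad\text{where }\ \bar t=\sum_it_ix_i,$$

and the sums run over $1\le i\le J+2$.

The first group of constraints consists of tangents to a parabola, perturbed by $\zeta$. A run must visit the first $J$ of them, apart from a few at each end, in order. This makes $x_*$ oscillate $\Omega(\sqrt n\,L)$ times, and each oscillation lowers $x_*z_*$. The last two tangents form a corner that full steps cannot pass once $x_*z_*$ has become too small.

Fix an $R$-run that first reaches gap at most $\epsilon$ at iterate $K$. For each of the $n$ coordinates put $w_i=x_iz_i$, $v_i=\sqrt{w_i/\mu}$ and $a_i=\Delta x_i/x_i$. Equation (1) gives

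$$\frac{\Delta x_i}{x_i}+\frac{\Delta z_i}{z_i}=r_i:=\frac{g(v_i)}p,\qquad -\frac1p<r_i\le\frac Rp\le1.$$

Both relative increments exceed $-1$. Consequently

$$x_i^+<3x_i,\qquad z_i^+<3z_i,\qquad \frac{w_i^+}{w_i}=(1+a_i)(1+r_i-a_i)\le\Big(1+\frac{r_i}2\Big)^2. \tag{15}$$

Let $\bar w$ and $\hat w$ be the mean and the maximum of the $n$ products. Let $\bar r$ be the mean of the $r_i$ weighted by the $w_i$, so that $\bar w^+=(1+\bar r)\bar w$. By Lemma 3.2, $\bar w_k\ge e^{-L}/2$ for $k\le K$. We call an iterate *balanced* if $\hat w\le3\bar w$.

**Lemma 6.1.** *Every iterate has $\hat w\le9/4$. If $k\le K$ and the first $k$ steps have $\bar r\ge-n^{-1/4}$, then iterate $k$ is balanced.*

*Proof.* If $w_i\le\mu$, then $w_i^+\le9\mu/4$ by (15). If $w_i>\mu$, then Lemma 3.1(2) gives

$$w_i^+\le\mu f(v_i)^2\le\mu f\big(\sqrt{\hat w/\mu}\big)^2\le\hat w\,e^{\min_jr_j},$$

and $\min_jr_j\le\min\{0,\bar r\}$. Thus

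$$\hat w^+\le\max\big\{\tfrac94\mu,\ \hat w\,e^{\min\{0,\bar r\}}\big\}.$$

As $\mu\le1$, the first claim follows.

Let $\xi=n^{-1/4}$. By Lemma 3.2, $\mu\le\min\{1,\bar w^+\}\le(\bar w^+)^{1-\xi}$. If $\bar r\ge-\xi$, then also $e^{\min\{0,\bar r\}}\le(1+\bar r)^{1-\xi}$. Induction gives $\hat w_k\le\frac94\bar w_k^{1-\xi}$. This is at most $3\bar w_k$, because $\xi L=o(1)$. □

The duality gap equals

$$n\bar w=\eta+\sum_it_i^2x_i. \tag{16}$$

From $z_{J+1}+z_{J+2}>0$ we get $\eta>-s^2/2$, so $\bar t^{\,2}\le n\bar w+s^2/2$. At a balanced iterate, the unrepeated coordinates carry a fraction $O(J/n)=o(1)$ of the gap. Hence $w_0\ge\bar w/2$ and

$$(1-o(1))\,n\bar w\le Nw_0=2t\bar t\le2t\sqrt{n\bar w+s^2/2}. \tag{17}$$

The next lemma locates the iterates while the gap is large.

**Lemma 6.2.** *At a balanced iterate with $\bar w\ge10^3s^2$, there is an index $j<J$ with $t_{j+1}\le t<t_j$, and:*

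1. *$t_{j+1}^2\le n\bar w\le5t_j^2$;*
2. *$x_*\ge1/2$ and $x_j+x_{j+1}\ge19/20$;*
3. *the next step has $|r_0|+|\bar r|=O(L/\sqrt n)$.*

*Proof.* By (17), $n\bar w\le5t^2$, so $t>4t_J$. If $i\le J$ and $t_i\le t$, then $z_i>0$ and (16) give $t_i^2<\eta<n\bar w$. Since $n\bar w\le9n/4<t_1^2$, we have $t<t_1$. This proves the existence of $j$ and assertion 1.

Next, $z_{J+2}>\eta>t_{j+1}^2\ge n\bar w/10$, so $x_{J+2}\le30/n$. Hence $x_*\ge1-2x_{J+2}\ge1/2$ and $\zeta\le6\bar w\le30t^2/n$.

For $i\notin\{j,j+1\}$, let $i'$ be the nearer of these two indices, and put $d_i=|t_i-t_{i'}|$. Then $d_i\ge\frac t2\min\{1,h|i-i'|\}$, and in particular $d_i^2\ge2\zeta$. Since $t_{i'}$ lies between $t$ and $t_i$,

$$z_i>z_i-z_{i'}\ge(t-t_i)^2-(t-t_{i'})^2-\zeta\ge d_i^2/2.$$

Therefore $x_i\le30t^2/(nd_i^2)$. Summing, we get

$$\sum_{i\ne j,j+1}x_i\le\frac{120}n\Big(J+\frac{\pi^2}{3h^2}\Big)\le\frac1{20},$$

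which proves assertion 2. In the same way,

$$\sum_ix_i|t_i-t|\le(t_j-t_{j+1})+\frac{60t}n\Big(J+\frac{2(1+\log J)}h\Big)=O\Big(\frac{tL}{\sqrt n}\Big).$$

By (15), the last sum grows by a factor of at most $3$ when $x$ is replaced by $x^+$. So both $\bar t$ and $\bar t^{\,+}$ equal $t(1+O(L/\sqrt n))$.

One of $x_j,x_{j+1}$ is at least $1/3$, and $|z_j-z_{j+1}|\le(t_j-t_{j+1})^2+\zeta$. Thus $z_j$, $z_{j+1}$ and $\zeta$ are $O(t^2/n)$, and by (15) so are their increments. From

$$\Delta z_j-\Delta z_{j+1}=-2(t_j-t_{j+1})\Delta t\pm\Delta\zeta$$

we get $|\Delta t|=O(t/\sqrt n)$. Hence $r_0=\Delta\bar t/\bar t+\Delta t/t=O(L/\sqrt n)$. Finally, $|\bar r|\le|r_0|+3(J+3)/n$. □

Let $k_1$ be the largest index such that $\bar w_k\ge10^3s^2$ for all $k\le k_1$. Then $0\le k_1<K$. Since $L/\sqrt n=o(n^{-1/4})$, induction with Lemmas 6.1 and 6.2 shows that the iterates $0,\dots,k_1$ are balanced. We can now count the oscillations of $x_*$.

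**Lemma 6.3.** *We have $\sum_{k<k_1}|a_*^k|=\Omega(\sqrt n\,L)$.*

*Proof.* Let $j_k$ be the index given by Lemma 6.2 at iterate $k\le k_1$. We have $\bar w_0=1$ and $\bar w_{k_1}\le2\cdot10^3s^2$. So Lemma 6.2(1) gives $hj_0\le2$ and $hj_{k_1}\ge L/8-3$. Thus $j_{k_1}-j_0=\Omega(\sqrt n\,L)$.

Let $k<k_1$. At iterate $k+1$, the mass of $(x_1,\dots,x_{J+2})$ outside $\{j_k,j_k+1\}$ is at most $3/20$, by (15). The mass outside $\{j_{k+1},j_{k+1}+1\}$ is at most $1/20$. The intersection of the two pairs therefore carries mass at least $4/5$. In particular, $|j_{k+1}-j_k|\le1$.

So every $j\in(j_0,j_{k_1}]$ is reached, in increasing order, and $x_j\ge4/5$ when $j$ is first reached. At that iterate, $x_*\le6/5$ if $j$ is odd and $x_*\ge7/5$ if $j$ is even. The total variation of $x_*$ is thus $\Omega(\sqrt n\,L)$. Since $x_*\le2$, the claim follows. □

The corner formed by the last two tangents enters in the following lemma.

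**Lemma 6.4.** *There is an absolute constant $c_1\in(0,1]$ such that, if $p\le c_1n$, then $w_*^l\ge e^{-3L}$ for some $l\in[k_1,K]$.*

*Proof.* Suppose not. Since $v_*^2>1/2$, we have $\mu_l<2e^{-3L}$ for $k_1\le l<K$. If such an iterate is balanced, then $w_0\ge e^{-L}/4$. Hence $v_0^p\ge2$ and

$$r_0\le-\frac1{2p}. \tag{18}$$

For $p\le n^{1/4}$, this contradicts Lemma 6.2(3) at $l=k_1$.

Let $p>n^{1/4}$. Then $\bar r>-n^{-1/4}$ at every step, so all iterates up to $K$ are balanced. By (15) and (18),

$$w_0^{l+1}\le e^{-1/(2p)}w_0^l\qquad(k_1\le l<K). \tag{19}$$

At iterate $k_1$ we have $x_*\ge1/2$, so $\zeta<2e^{-3L}$. At iterate $K$, the inequality $x_*>0$ gives $x_{J+2}<2/3$. Also $\epsilon\le s^4$ by (13). So $z_{J+2}>0$ and (16) give

$$\zeta>-\eta\ge s^2/3-\epsilon>e^{-2L}.$$

Let $l+1$ be the first index after $k_1$ with $\zeta\ge e^{-2L}$. By (15), both iterates $l$ and $l+1$ have $\frac13e^{-2L}\le\zeta\le3e^{-2L}$. Hence both satisfy

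$$\zeta\le s^2/n,\qquad x_*\le3e^{-L}\le3/n^2. \tag{20}$$

Consider either of these iterates. By Lemma 6.2(2), $\bar w<10^3s^2$. From $x_*\ge1-2x_{J+2}$ we get $x_{J+2}\ge1/3$, so $\eta<z_{J+2}\le9\bar w=O(s^2)$. Then $z_{J+1}>0$ gives $t=O(s)$, and (17) gives $\bar w=O(s^2/n)$.

For $i\le J$ we have $t_i\ge2\sqrt n\,s$, and therefore $z_i\ge t_i^2/2$. It follows that

$$\sum_{i\le J}t_ix_i\le6\bar w\sum_{i\le J}\frac1{t_i}=O\Big(\frac{\bar w}{ht_J}\Big)=O\Big(\frac sn\Big),\qquad \sum_{i\le J}x_i=O\Big(\frac1n\Big).$$

The primal equations and (20) now show that $x_{J+1}$ and $x_{J+2}$ both equal $\frac12+O(1/n)$. Thus $\bar t=\frac s2+O(s/n)$, and $z_{J+1}$ and $z_{J+2}$ are $O(s^2/n)$. Since $z_{J+1}-z_{J+2}=s^2-2st-2\zeta$, also $t=\frac s2+O(s/n)$.

Hence $Nw_0=\frac{s^2}2(1+O(1/n))$ at both iterates. This contradicts (19) when $p\le c_1n$ and $c_1$ is small. □

**Theorem 6.5.** *Assume (13), with $n$ sufficiently large. On the LO problem (14), which depends only on $n$ and $\epsilon$, every $R$-run that reaches $X\bullet Z\le\epsilon$ has*

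$$\Omega\Big(\big(p+\sqrt{np/R}\big)\log\frac n\epsilon\Big)$$

*steps.*

*Proof.* Lemma 3.2 gives $K\ge pL/2$, which suffices if $p>c_1n$. Let $p\le c_1n$. By (15),

$$\frac{w_*^+}{w_*}=1+r_*(1+a_*)-a_*^2\le\exp\Big(\frac{3R}p-a_*^2\Big).$$

Multiply these inequalities from $w_*^0=1$ up to the index $l$ of Lemma 6.4. With Lemma 6.3 and the Cauchy–Schwarz inequality, we obtain

$$3L+\frac{3RK}p\ge\sum_{k<k_1}(a_*^k)^2=\Omega\Big(\frac{nL^2}K\Big).$$

So $K=\Omega(nL)$ or $K=\Omega(\sqrt{np/R}\,L)$. Since $p\le n$, the first alternative implies the second. □

Let $K_\omega(n,p,R,\epsilon)$ be the length of a shortest $R$-run reaching gap at most $\epsilon$, in the worst case over problems of size $n$ and block order $\omega$. Theorems 5.5 and 6.5 combine as follows.

**Corollary 6.6.** *Let $n$ be sufficiently large, $2\log n\le L\le n^{1/5}$ and $p\ge2$. For fixed $\omega$ and $1\le R\le p^{1/3}$,*

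$$K_\omega(n,p,R,\epsilon)=\Theta\big((p+\sqrt{np/R})\,L\big),$$

*with constants depending only on $\omega$. For $R=1$, the same holds for arbitrary SDO problems, with absolute constants.*

## 7. Comparison with published numerical results

We report no new experiments, but Lemma 3.2 can be tested against those of [6]. That implementation uses steps of length at most $0.95$. Its Problem 6.2 is diagonal and starts with $X^0Z^0=I$, and on diagonal data its barrier rule keeps $V$ above the pole. So it needs at least $L/|\log(1-0.95/p)|$ iterations.

**Table 1.** The bound of Lemma 3.2 and the counts in [6, Table 2], for $\epsilon=10^{-5}$.

| | $p=2$ | $p=3$ | $p=5$ | $p=7$ | $p=10$ |
|---|---|---|---|---|---|
| $n=10$, lower bound | 22 | 37 | 66 | 95 | 139 |
| $n=10$, reported | 33 | 43 | 69 | 98 | 141 |
| $n=400$, lower bound | 28 | 46 | 84 | 121 | 176 |
| $n=400$, reported | 42 | 54 | 87 | 123 | 178 |

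For $p\ge5$, these counts are within three iterations of the bound. They reflect the term $pL$, which is present on every problem. The term $\sqrt{np/R}\,L$ is a worst-case cost that these test problems do not show.

## 8. Conclusion

For the power directions, a margin $1/(R+1)$ from the pole costs $\Omega((p+\sqrt{np/R})L)$ full steps in the range (13), however the barrier parameters are chosen in $(0,1]$. This is the exact order for $R\le p^{1/3}$ and bounded block order. The factor $p^4\sqrt n$ of [6] can be replaced by $p+p^{1/3}\sqrt n$ for LO and by $p+p^{3/8}\sqrt n$ for SDO. By Lemma 3.2, these two bounds have optimal order among all runs, with any margin, when $p\ge n^{3/4}$ and $p\ge n^{4/5}$, respectively.

Two gaps remain. We do not know whether margins smaller than $p^{-1/3}$ reduce the exponent $1/3$ for LO. For unrestricted SDO and $R\le\sqrt p$, our upper bound has $\sqrt R$ where the lower bound has $R$. All results assume exact arithmetic, and we have not optimized the constants.
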